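# Sharp Error Bounds for the Bootstrap Likelihood Ratio Test in Two-way ANOVA under Heteroscedasticity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parametric bootstrap likelihood ratio test (LRT) for interaction is studied in an $a\times b$ normal layout with unknown and unequal cell variances. Mondal and Kumar (2026) gave a consistency theorem for a fixed layout and fixed variances, without a rate. Let $a\le b$ and let $n$ be the smallest cell size. It is proved that the expected Kolmogorov distance between the bootstrap and null distributions is at most an absolute constant times $a^{-1/2}n^{-3/2}+(b/a)^{1/2}n^{-2}$. The error in the size is at most an absolute constant times $(b/a)^{1/2}n^{-2}$. No condition is placed on the variances, the imbalance or the number of cells. A matching lower bound for the Kolmogorov distance is proved for balanced layouts of every shape. For such layouts the test is uniformly valid if and only if $b/a=o(n^4)$, however large the table is. An explicit Bartlett-type test is shown to obey the same size bound, and the results are extended to simple effects.

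**Keywords:** Bartlett correction · Heteroscedasticity · LRT · Parametric bootstrap · Two-way ANOVA.

## 1 Introduction

Factorial experiments often have many cells and only a moderate number of observations in each. In a variety trial, for example, dozens of varieties may be grown at dozens of sites, and the variability of the yield changes from cell to cell. A test for interaction then involves hundreds of unknown variances. A limit theorem for a fixed table does not say whether the test can be trusted in this situation.

Several tests allow unequal variances. Johansen (1980) developed the Welch–James approximation for general linear hypotheses. Ananda and Weerahandi (1997) used generalized $p$-values, Wang and Akritas (2006) gave asymptotic tests for factors with many levels, and Xu *et al.* (2013) bootstrapped a standardized sum of squares. Mondal and Kumar (2026) introduced the LRT and its parametric bootstrap calibration. Their Theorem 1 states that the Kolmogorov distance between the bootstrap and null distributions tends to zero in probability as the cell sizes grow.

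For regular models of fixed dimension, more is known. Bartlett correction reduces the error of the chi-square approximation to $O(n^{-2})$ (Barndorff-Nielsen and Hall, 1988; Bickel and Ghosh, 1990), and the parametric bootstrap makes this correction automatically (Beran, 1988). In growing dimension, He *et al.* (2021) found the exact range of validity of the chi-square approximation for seven classical multivariate tests, whose null distributions are free of nuisance parameters. The closest bootstrap result is that of Bellio *et al.* (2023), which builds on Sartori (2003). It treats a scalar parameter shared by independent strata of size $n$, assumes an Edgeworth expansion, and gives validity for $o(n^3)$ strata. Tuvaandorj (2026) gives general criteria for the consistency of bootstrap LRTs in a fixed model. To our knowledge, no finite-sample bound and no condition on the numbers of levels is available for the two-way heteroscedastic LRT.

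The model is
$$Y_{ijk}=\mu+\alpha_i+\beta_j+\gamma_{ij}+\epsilon_{ijk};\qquad k=1,\dots,n_{ij};\ i=1,\dots,a;\ j=1,\dots,b, \tag{1}$$
with the usual zero-sum constraints and independent errors $\epsilon_{ijk}\sim N(0,\sigma_{ij}^2)$. We assume only that $\sigma_{ij}>0$ and $n=\min n_{ij}\ge2$. The hypotheses of no interaction and of no simple effects of factor $A$ are
$$H_{0AB}:\gamma_{ij}=0\ \text{ for all }i,j,\qquad H_{0A}^*:\alpha_i+\gamma_{ij}=0\ \text{ for all }i,j.$$

In this paper, the consistency theorem of Mondal and Kumar is replaced by the exact worst-case order of the bootstrap error as a function of $a$, $b$ and $n$. For a fixed table and fixed variances, the powers of $n$ agree with classical theory. What is new is the uniformity over all variances and cell sizes, the dependence on $a$ and $b$, and the matching lower bound.

The main difficulty is that the null likelihood is not concave. In a very large table, many cells have sample variances far from the true ones. We control the global maximum by the Gaussian smoothing form of the PAC-Bayesian method (Audibert and Catoni, 2011; Catoni, 2016). We use a heavy-tailed prior, a device also used by Dalalyan and Tsybakov (2008), and bound its normalizing constant by Ball's (1989) form of the Brascamp–Lieb inequality. This removes the number of cells from the estimate.

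Section 2 contains the results for interaction effects, and Section 3 those for simple effects. The range in which the size is controlled is determined in Section 4, and Section 5 concludes. The proofs are in the Appendix. Throughout, $C$ and $c$ denote positive absolute constants that may change from line to line.

## 2 Testing for Interaction Effects

The two factors play symmetric roles in $H_{0AB}$, so we take $2\le a\le b$.

### 2.1 The likelihood ratio statistic

Let $\bar Y_{ij}$ and $S_{ij}^2$ be the sample mean and the unbiased sample variance of cell $(i,j)$. Let $L$ be the space of additive $a\times b$ tables. Its dimension and codimension are
$$p=a+b-1,\qquad q=(a-1)(b-1).$$
Maximizing over the variances shows that the likelihood ratio $\lambda_{AB}$ satisfies
$$W=-2\log\lambda_{AB}=\min_{\theta\in L}\sum_{i,j}n_{ij}\log\left\{1+\frac{n_{ij}(\bar Y_{ij}-\theta_{ij})^2}{(n_{ij}-1)S_{ij}^2}\right\}. \tag{2}$$
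Criteria of this form can have several local minima (Sugiura and Gupta, 1987). Here $W$ always means the global minimum. Its null distribution is free of the means but depends on $\sigma=(\sigma_{ij})$.

### 2.2 Parametric bootstrap LRT

The procedure of Mondal and Kumar (2026) is as follows.

**Algorithm 1.**

1. Draw independent $Y_{ijk}^*\sim N(0,S_{ij}^2)$, with the original cell sizes.
2. Compute $W^*=-2\log\lambda_{AB}^*$ from these observations by (2).
3. Reject $H_{0AB}$ at level $\alpha$ if $p_{\rm boot}=P(W^*\ge W\mid\mathbf Y)\le\alpha$.

The effect of using finitely many bootstrap samples is given in Section 4. Define
$$\Delta=\sup_x\left|F_{\lambda_{AB}\mid H_{0AB}}(x)-F_{\lambda_{AB}^*\mid\mathbf Y}(x)\right|,$$
the Kolmogorov distance between the null and bootstrap distributions. The following two theorems are the main results.

**Theorem 1.** *For all $2\le a\le b$, all cell sizes and all variances, under $H_{0AB}$,*
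$$(E\Delta^2)^{1/2}\le C\left(\frac1{\sqrt a\,n^{3/2}}+\frac{\sqrt{b/a}}{n^2}\right) \tag{3}$$
*and*
$$\sup_{0<\alpha<1}\left|P(p_{\rm boot}\le\alpha)-\alpha\right|\le C\,\frac{\sqrt{b/a}}{n^2}. \tag{4}$$

**Theorem 2.** *There is an absolute constant $n_0$ such that, whenever $2\le a\le b$ and all $n_{ij}$ equal $n\ge n_0$, under $H_{0AB}$,*
$$\sup_\sigma E\Delta\ge c\,\min\left\{1,\ \frac1{\sqrt a\,n^{3/2}}+\frac{\sqrt{b/a}}{n^2}\right\}. \tag{5}$$

Since $\Delta\le1$, these theorems determine the worst-case bootstrap error up to absolute constants.

### 2.3 Asymptotic tests

Let $h_{ij}$ be the leverages of the weighted least squares fit of $L$ with weights $n_{ij}/\sigma_{ij}^2$. They are the diagonal entries of the orthogonal projection onto $\operatorname{diag}(\sqrt{n_{ij}}/\sigma_{ij})L$. With $\Psi$ the digamma function, put
$$m(x)=x\left\{\Psi\left(\tfrac x2\right)-\Psi\left(\tfrac{x-1}2\right)\right\},\qquad \kappa=\sum_{i,j}m(n_{ij})-p-\sum_{i,j}\frac{2h_{ij}-h_{ij}^2/2}{n_{ij}}. \tag{6}$$
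Equivalently,
$$\kappa=q+\sum_{i,j}\frac{(1-h_{ij})+(1-h_{ij})^2/2}{n_{ij}}+\sum_{i,j}\left\{m(n_{ij})-1-\frac3{2n_{ij}}\right\}. \tag{7}$$
The first sum in (7) is the ordinary Bartlett term. Each term of the second sum lies in $[0,C/n_{ij}^2]$, and this sum cannot be dropped when the table is large. In particular, $q\le\kappa\le q(1+C/n)$. Let $\hat\kappa$ be obtained from $\kappa$ by replacing $\sigma_{ij}^2$ with $S_{ij}^2$.

**Theorem 3.** *Under the conditions of Theorem 1, the distributions of both $qW/\kappa$ and $qW/\hat\kappa$ are within Kolmogorov distance $C\sqrt{b/a}\,n^{-2}$ of $\chi_q^2$.*

Thus the test that rejects when $qW/\hat\kappa$ exceeds the upper $\alpha$-point $\chi^2_{q,\alpha}$ satisfies the size bound (4) without resampling.

## 3 Testing for Simple Effects

Under $H_{0A}^*$ the table of means is constant within each column. The LRT statistic is (2) with $L$ the space of such tables, so that $p=b$ and $q=(a-1)b$. The quantities $\Delta$, $p_{\rm boot}$, $\kappa$ and $\hat\kappa$ are defined with this $L$. No ordering of $a$ and $b$ is assumed.

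**Theorem 4.** *Let $a\ge2$ and $b\ge1$. Under $H_{0A}^*$, Theorems 1 and 3 hold with $1+\sqrt{b/a}$ in place of $\sqrt{b/a}$. The lower bound (5) holds unchanged for balanced layouts with $n\ge n_0$.*

The case $b=1$ is the one-way Behrens–Fisher problem. There the size error is at most $C/n^2$ for any number of groups.

## 4 Size Values

We return to the test for interaction, with $a\le b$. Let $\Phi$ be the standard normal distribution function and let $z_\alpha=\Phi^{-1}(1-\alpha)$.

**Theorem 5.** *Fix $\alpha\in(0,1)$. Consider balanced layouts with $n\to\infty$ and*
$$\frac{b-1}{(a-1)n^4}\to\tau\in(0,\infty].$$
*There are choices of the variances for which, under $H_{0AB}$,*
$$P(p_{\rm boot}\le\alpha)\to\Phi\left(\sqrt{\tau/288}-z_\alpha\right)>\alpha.$$
*The limit is one when $\tau=\infty$.*

The theorems lead to the following observations.

(i) For balanced layouts with $n\to\infty$, the following are equivalent: $\sup_\sigma E\Delta\to0$; the type-I error tends to $\alpha$ uniformly in $\sigma$; and $b/a=o(n^4)$. This follows from Theorems 1, 2 and 5, applied along subsequences.

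(ii) If $b/a$ is bounded, $n\to\infty$ is the only requirement for validity. For balanced square tables, the worst-case error in (3) decreases from order $n^{-3/2}$ at $a=2$ to order $n^{-2}$ for $a\ge n$.

(iii) In the range of (i), the uncorrected asymptotic LRT has type-I error $P\{\chi_q^2>(q/\kappa)\chi^2_{q,\alpha}\}+o(1)$. By (7), $\kappa/q-1$ has exact order $1/n$. That test is therefore valid in this range if and only if $ab=o(n^2)$.

(iv) Suppose that $B$ bootstrap samples are drawn, and $H_{0AB}$ is rejected when $\lambda_{AB}$ is below the $[\alpha B]$-th smallest replicate. The conditional rejection probability is a decreasing function of $p_{\rm boot}$, with values in $[0,1]$ and integral $[\alpha B]/(B+1)$. By (4), the type-I error is within $C\sqrt{b/a}\,n^{-2}$ of $[\alpha B]/(B+1)$.

## 5 Conclusion

The worst-case error of the bootstrap distribution of the LRT has been determined for two-way layouts of every size and shape. The validity of the test depends on the ratio of the numbers of levels, and not on the number of cells. An explicit correction gives the same guarantee on the size.

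The results assume normal errors, and no attempt has been made to obtain small constants. The size bound (4) gives the exact range of validity, but a matching lower bound for its rate inside that range is not claimed. The LRT for main effects in the additive model and the multiple comparison tests are not covered.

## Appendix

### A.1 Notation and preliminary results

Both null hypotheses state that the table of means lies in a subspace $L$ with $1\le p\le3q$. In A.1–A.5 the cells carry a single index, and the letters of model (1) are free for other uses. Products and functions of vectors act coordinatewise. Put
$$\varepsilon=(1+p/\sqrt q)\,n^{-2}.$$
In proving the upper bounds we may assume that $\varepsilon\le1$ and that $n$ exceeds an absolute constant, since otherwise they are trivial.

We write $X=O_*(\delta)$ if, for each fixed $r$, the $L^r$ norm satisfies $\|X\|_r\le C_r\delta$ whenever $n$ exceeds a threshold depending only on $r$. These bounds multiply by Hölder's inequality. Only finitely many values of $r$ are used.

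Let $Z_i\sim N(0,1)$ be the standardized cell means and let $U_i=(n_i-1)S_i^2/\sigma_i^2\sim\chi^2_{n_i-1}$. All these variables are independent. With $w_i=n_i/U_i$ and $M=\operatorname{diag}(\sqrt{n_i}/\sigma_i)L$,
$$W=\min_{u\in M}\sum_i\rho_i(Z_i-u_i),\qquad \rho_i(x)=n_i\log(1+w_ix^2/n_i). \tag{8}$$
Note that $E\rho_i(Z_i)=m(n_i)$. The statistic $W^*$ has the same form, with a fresh copy of $(Z,U)$ and with $M$ replaced by
$$\hat M=\operatorname{diag}(\hat w_i^{1/2})M,\qquad \hat w_i=(n_i-1)/U_i.$$
The arguments below hold for an arbitrary $p$-dimensional subspace $M$.

Let $H$ be the orthogonal projection onto $M$, $Q=I-H$ and $h_i=H_{ii}$. Then $\sum_jH_{ij}^2=h_i$ and $\sum_ih_i=p$. Put
$$\xi=QZ,\qquad S=|\xi|^2\sim\chi_q^2,\qquad \omega=\xi/|\xi|.$$
The variables $S,\omega,U$ are independent and determine $W$. Shrinking an optimal residual in (8) shows that $W$ is strictly increasing in $S$. Hence its distribution is continuous.

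Let $\tilde w_i$ be $w_i$ truncated to $[1/2,3/2]$, and let $\tilde\rho_i$ be $\rho_i$ with $\tilde w_i$ in place of $w_i$. Then $P(w_i\ne\tilde w_i)\le Ce^{-cn}$, $|\rho_i''|\le2w_i$ and $|\tilde\rho_i''|\le3$. Write $\tilde w_i=1+\nu_i+\eta_i$, where $\nu_i$ is constant and $E\eta_i=0$. The moments of the inverse chi-square distribution give
$$\nu_i=\frac3{n_i}+O(n^{-2}),\quad E\eta_i^2=\frac2{n_i}+O(n^{-2}),\quad E\eta_i^3=O(n^{-2}),\quad \eta_i=O_*(n^{-1/2}). \tag{9}$$

Let $\theta\in M$ be the least squares fit to $Z$ with weights $\tilde w_i$, and put
$$e=Z-\theta,\qquad g=\tilde\rho'(e).$$
Then $H(\tilde we)=0$, and $e$ depends on $Z$ only through $\xi$. Given $U$, both $\theta$ and $e$ are linear in $Z$ with operator norm at most $\sqrt3$. Since $\theta=H\theta$, the coordinate $\theta_i$ is conditionally centred normal with variance at most $3h_i$.

The following standard inequalities are used.

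**(T1)** *Marcinkiewicz–Zygmund.* For independent centred $X_i$ and $r\ge2$, $\|\sum X_i\|_r^2\le C_r\sum\|X_i\|_r^2$.

**(T2)** *Gaussian concentration* (Pisier, 1986; Boucheron *et al.*, 2013). A locally Lipschitz function $f$ of a standard normal vector satisfies $\|f-Ef\|_r\le C_r\||\nabla f|\|_r$. If $f$ is $D$-Lipschitz, then $Ee^{f-Ef}\le e^{D^2/2}$. Each $\eta_i$ is a $C/\sqrt n$-Lipschitz function of $\sqrt{U_i}$, which is the norm of a standard normal vector. Hence
$$\|f(\xi,\eta)-Ef\|_r\le C_r\left\||\nabla_\xi f|+n^{-1/2}|\nabla_\eta f|\right\|_r. \tag{10}$$

**(T3)** *Brascamp–Lieb* (Ball, 1989). Suppose that unit vectors $\mathbf u_i\in M$ and numbers $h_i>0$ satisfy $\sum h_i\mathbf u_i\mathbf u_i^T=I_M$. Then $\int_M\prod_if(\langle x,\mathbf u_i\rangle)^{h_i}dx\le(\int_{\mathbb R}f)^p$ for every integrable $f\ge0$. We apply this to the normalized nonzero columns of $H$, for which $\langle x,\mathbf u_i\rangle=x_i/\sqrt{h_i}$.

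**(T4)** *Donsker–Varadhan.* For probability measures $\Pi'$ and $\Pi$, $\int F\,d\Pi'\le\log\int e^Fd\Pi+\mathrm{KL}(\Pi'\|\Pi)$.

**Lemma 1.** *Let $x$ be one of $Z,\xi,e$. Let $f_i$ be an even $C^2$ function determined by $U_i$, with $f_i(0)=0$ and $|f_i''(u)|\le\Lambda_i(1+u^4)$, where $\Lambda_i=O_*(\delta)$ uniformly in $i$. Then*
$$(Hf'(x))_i=O_*(\delta\sqrt{h_i}),\qquad \sum_if_i(x_i)-E\sum_if_i(Z_i)=O_*\{\delta(p+\sqrt q)\}.$$

*Proof.* Given $U$, the variable $(Hf'(x))_i$ is odd in $Z$, and its squared gradient is at most $3\sum_jH_{ij}^2f_j''(x_j)^2=O_*(\delta^2h_i)$. Thus (T2) gives the first claim.

Next, $Z-x\in M$ and $Z_i-x_i=O_*(\sqrt{h_i})$. Taylor's formula gives
$$\sum_i\{f_i(x_i)-f_i(Z_i)\}=-\langle Hf'(Z),Z-x\rangle+O_*(\delta p)=O_*(\delta p).$$
Finally, apply (T1) to the $p+q\le4q$ independent terms $f_i(Z_i)$. ∎

### A.2 The global maximum of the null likelihood

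**Proposition 1.** *There is a random variable $\mathcal E\ge0$ with $E\mathcal E\le Cpe^{-cn}$ such that*
$$0\le\sum_i\rho_i(e_i)-W\le16|Hg|^2+\mathcal E.$$

*Proof.* We have $W=\min_{u\in M}\sum\rho_i(e_i-u_i)$, which gives the first inequality. Define
$$\ell(u)=\begin{cases}u^2,&u^2\le n,\\ n\{1+\log(u^2/n)\},&u^2>n,\end{cases}$$
and put $\mathcal L(x)=\sum_i\ell(x_i)$ for vectors $x$. The function $\ell$ is $C^1$, is concave as a function of $u^2$, and satisfies $\ell''\le2$ and $\ell(u)\le2n\log(1+u^2/n)$.

Let $\psi$ denote truncation to $[-\sqrt n,\sqrt n]$. Let $N$ be an auxiliary centred normal vector with covariance $s^2H$, where the absolute constant $s$ is chosen in Step 4. Put
$$\psi_i(u)=E\psi(u+N_i),\qquad \delta_i=P(|N_i|>\sqrt n/2)\le Ch_ie^{-cn}.$$
The function $\psi_i$ is odd and $\psi_i'(u)=P(|u+N_i|<\sqrt n)$. Therefore $|\psi_i(u)|\le\min(|u|,\sqrt n)$. Also, $|\psi_i(u)-u|$ is at most $\delta_i|u|$ for $|u|\le\sqrt n/2$, and at most $2u^2$ otherwise.

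*Step 1: an inequality for one cell.* Take $c_0=1/32$ and $c_1=10^{-4}$, and define
$$d_i(u)=c_0\ell(u)-g_i\psi_i(u)-\{\rho_i(e_i-u)-\rho_i(e_i)\}.$$

Suppose first that $w_i=\tilde w_i$ and $|e_i|\le2c_1\sqrt n$. Then $\rho_i''\ge1/4$ on $[-\sqrt n/2,\sqrt n/2]$. For $|u|\le\sqrt n/4$ this gives $d_i(u)\le|g_i|\delta_i|u|-u^2/16\le4n\delta_i^2$. For $|u|>\sqrt n/4$ we have
$$\rho_i(e_i-u)\ge n\log\{1+u^2/(8n)\}\ge\ell(u)/16,$$
while $\rho_i(e_i)+|g_i|\sqrt n\le(6c_1^2+6c_1)n\le\ell(u)/32$. Hence, in this case,
$$d_i(u)\le4n\delta_i^2\quad\text{for all }u. \tag{11}$$

For an arbitrary cell, let $C_0$ be a large absolute constant and put
$$A_i=\rho_i'(Z_i)-\tilde\rho_i'(Z_i),\quad K_i=C_0(1+w_i+Z_i^2),\quad J_i=C_0\{n+n/w_i+Z_i^2+\rho_i(Z_i)\}.$$
We claim that
$$d_i(u)\le\min(A_iu+K_iu^2,\,J_i)+K_i(\theta_i^2+\delta_i^2). \tag{12}$$
For the first term of the minimum, Taylor's formula gives $d_i(u)\le\rho_i'(e_i)u-\tilde\rho_i'(e_i)\psi_i(u)+(1+w_i)u^2$. Replacing $e_i$ by $Z_i$ costs at most $(2w_i+3)|\theta_iu|$. Replacing $\psi_i(u)$ by $u$ then costs at most $3|Z_i|(\delta_i|u|+2u^2)$.

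For the second term, use $\rho_i(x)\ge n\log(1+x^2/n)-n/w_i$, together with $\log(1+2x+2y)\le2\log(1+x)+2y$ for $x,y\ge0$. These give
$$\ell(u)\le4\rho_i(e_i-u)+4n/w_i+4e_i^2,\qquad \rho_i(e_i)\le2\rho_i(Z_i)+2w_i\theta_i^2.$$
Thus $d_i(u)\le n/w_i+e_i^2+3|e_i|\sqrt n+\rho_i(e_i)\le J_i+K_i\theta_i^2$, and (12) follows. The constant $C_0$ does not depend on $s$.

Since $(\rho_i')^2\le4w_i\rho_i$, we may also assume that $A_i^2\le K_iJ_i$. For $|z|\le1$,
$$\min(zx+x^2,1)\le\frac{zx+3x^2}{1+x^2},$$
as is seen by treating $|x|\le1$ and $|x|\ge1$ separately. Define
$$\mathcal O_i=\{w_i\ne\tilde w_i\}\cup\{|Z_i|>c_1\sqrt n\},\qquad y_i(u)=1_{\mathcal O_i}\frac{A_iu+3K_iu^2}{1+K_iu^2/J_i}.$$
On $\mathcal O_i$, the minimum in (12) is at most $y_i(u)$. Off $\mathcal O_i$, either (11) applies, or $|\theta_i|>c_1\sqrt n$ and $J_i\le Cn\le C\theta_i^2$. In all cases,
$$d_i(u)\le y_i(u)+\mathcal E_i,\qquad \mathcal E_i=CK_i\left[\theta_i^2\left(1_{\mathcal O_i}+1_{\{|\theta_i|>c_1\sqrt n\}}\right)+n\delta_i^2\right]. \tag{13}$$
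Both events have probability at most $Ce^{-cn}$. Hölder's inequality therefore gives $E\mathcal E_i\le Ch_ie^{-cn}$.

*Step 2: exponential moments.* The random functions $y_i$ are independent and vanish off $\mathcal O_i$. They satisfy $|y_i|\le4J_i$, $(y_i')^2\le CK_iJ_i$ and $|y_i''|\le CK_i$. Changing the sign of $Z_i$ shows that $y_i(u)$ and $y_i(-u)$ have the same law.

The variable $e^{-\rho_i(Z_i)/n_i}$ has the Beta$((n_i-1)/2,1/2)$ distribution, so $Ee^{\rho_i(Z_i)/4}\le C$. Also $Ee^{xn/w_i}\le e^{2xn}$ for $0\le x\le1/4$. Consequently $Ee^{16\gamma J_i}\le Ce^{C\gamma n}$ for small $\gamma>0$. Fix $\gamma\le c_0/2304$, independently of $s$, so small that Hölder's inequality yields
$$E\{1_{\mathcal O_i}K_i(1+J_i)e^{8\gamma J_i}\}\le Ce^{-cn}.$$
The function $u\mapsto Ee^{2\gamma y_i(u)}$ is even and equals one at zero. It is at most $1+Ce^{-cn}$, and its second derivative is at most $Ce^{-cn}$ in absolute value. Hence
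$$Ee^{2\gamma y_i(u)}\le e^{2\delta\ell(u)},\qquad \delta=Ce^{-cn}.$$

Given $U$, the variable $\langle g,x\rangle$ is odd and $6|x|$-Lipschitz in $Z$. By (T2) and the Cauchy–Schwarz inequality, the random function
$$F(x)=\gamma\langle g,Q\psi(x)\rangle+\gamma\sum_iy_i(x_i)-36\gamma^2|Q\psi(x)|^2-\delta\mathcal L(x)$$
satisfies $Ee^{F(x)}\le1$ for every fixed $x\in M$.

*Step 3: the prior.* Let $\Pi$ have density $\mathcal Z^{-1}\exp\{-\mathcal L(x)/(2s^2)\}$ on $M$. Concavity gives $\ell(x_i)\ge h_i\ell(x_i/\sqrt{h_i})$ when $h_i>0$. By (T3),
$$\mathcal Z\le\left(\int e^{-\ell(x)/(2s^2)}dx\right)^p\le(2\pi s^2)^{p/2}(1+Ce^{-cn})^p.$$
For $u\in M$, let $\Pi_u$ be the law of $u+N$, and write $E_N$ for expectation over $N$ alone. The entropy of $\Pi_u$ is $\frac p2\log(2\pi es^2)$. Since $\ell''\le2$, we have $E_N\mathcal L(u+N)\le\mathcal L(u)+s^2p$. The two terms $p/2$ cancel, leaving
$$\mathrm{KL}(\Pi_u\|\Pi)\le\mathcal L(u)/(2s^2)+Cpe^{-cn}. \tag{14}$$
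Further, $QN=0$ and $|\psi(u_i+N_i)-N_i|\le\min(|u_i|,2\sqrt n)+(|N_i|-\sqrt n)_+$. Therefore
$$E_N|Q\psi(u+N)|^2\le8\mathcal L(u)+Cpe^{-cn}. \tag{15}$$

*Step 4: conclusion.* Put $\bar\psi=(\psi_i(u_i))_i$. Apply (T4) with $\Pi'=\Pi_u$. Use (14), (15) and the bound $y_i(u_i)\le E_Ny_i(u_i+N_i)+Cs^21_{\mathcal O_i}K_ih_i$. Simultaneously for all $u\in M$, we obtain
$$\gamma\Big\{\langle Qg,\bar\psi\rangle+\sum_iy_i(u_i)\Big\}\le\Xi+\Big(288\gamma^2+\frac1{2s^2}+\delta\Big)\mathcal L(u),$$
where
$$\Xi=\log\int e^Fd\Pi+Cpe^{-cn}+C\sum_i1_{\mathcal O_i}K_ih_i.$$
Taking $u=0$ shows that $\Xi\ge0$. Jensen's inequality and Step 2 give $E\Xi\le Cpe^{-cn}$.

Choose $s^2=4/(c_0\gamma)$. For large $n$, the coefficient of $\mathcal L(u)$ is then at most $\gamma c_0/2$. By (13) and $|\bar\psi|^2\le\mathcal L(u)$,
$$\begin{aligned}\sum_i\{\rho_i(e_i)-\rho_i(e_i-u_i)\}&=\sum_id_i(u_i)+\langle g,\bar\psi\rangle-c_0\mathcal L(u)\\&\le\sum_i\mathcal E_i+\Xi/\gamma+|Hg|\sqrt{\mathcal L(u)}-c_0\mathcal L(u)/2.\end{aligned}$$
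The last two terms together are at most $16|Hg|^2$. Take $\mathcal E=\sum\mathcal E_i+\Xi/\gamma$. ∎

### A.3 Expansion of the statistic

Put
$$\pi_i(x)=\tilde\rho_i(x)-\tilde w_ix^2,\qquad \phi_i(x)=\pi_i(x)+\tilde w_i^2x^4/(2n_i).$$
Direct differentiation gives, for all $x$,
$$|\pi_i''(x)|\le Cx^2/n,\qquad |\phi_i''(x)|\le Cx^4/n^2. \tag{16}$$
Let $\mu_1=E\sum\phi_i(Z_i)=O(q/n^2)$, $\mu_0=E\sum(\rho_i-\tilde\rho_i)(Z_i)=O(q/n^{10})$ and $\mu=\mu_0+\mu_1$. Define
$$\mathcal A=\sum_i\tilde w_ie_i^2+\mu S/q,\qquad \mathcal B=-\sum_i\frac{\tilde w_i^2e_i^4}{2n_i}.$$
These are homogeneous in $\xi$, of degrees two and four. With $v=H(\eta\xi)$, put
$$\mathcal A_1=\sum\eta_i\xi_i^2,\qquad \mathcal A_2=\sum\nu_i\xi_i^2+\mu S/q-|v|^2,\qquad \mathcal A_3=\sum\eta_iv_i^2-2\langle\nu\xi,v\rangle,$$
$$\mathcal B_2=-\sum\frac{E(\tilde w_i^2)\,\xi_i^4}{2n_i},\qquad \mathcal B_3=-\sum\frac{(\tilde w_i^2-E\tilde w_i^2)\xi_i^4}{2n_i}+2\sum\frac{\xi_i^3v_i}{n_i}.$$

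**Lemma 2.** *We have*
$$\mathcal A=S+\mathcal A_1+\mathcal A_2+\mathcal A_3+O_*(p/n^2),\qquad \mathcal B=\mathcal B_2+\mathcal B_3+O_*(p/n^2).$$
*Each term with subscript $j$ differs from its mean by $O_*(\sqrt q\,n^{-j/2})$. Moreover, $E\mathcal A_1=E\mathcal B_3=0$, $E\mathcal A_3=O(p/n^2)$ and*
$$E(S+\mathcal A_2+\mathcal B_2)=\kappa+O(p/n^2). \tag{17}$$

*Proof.* Put $t=\xi-e\in M$ and $v'=H(\eta v)$. The normal equations give $t=H\{(\tilde w-1)e\}$. Given $U$, the variables $t_i,v_i,v_i'$ are centred normal, with variances at most
$$3\sum_jH_{ij}^2(\tilde w_j-1)^2,\qquad \sum_jH_{ij}^2\eta_j^2,\qquad \sum_j\eta_j^2\Big(\sum_lH_{il}\eta_lH_{lj}\Big)^2.$$
Use (9), and apply (T1) to the inner sum, noting that $\sum_{j,l}H_{il}^2H_{lj}^2\le h_i$. Together with $t-v=H\{\nu\xi-(\tilde w-1)t\}$, this gives
$$t_i,\,v_i=O_*(\sqrt{h_i/n}),\qquad v_i'=O_*(\sqrt{h_i}/n),\qquad |t-v|=O_*(\sqrt p/n). \tag{18}$$

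Weighted orthogonality gives $\sum\tilde w_ie_i^2=\sum\tilde w_i(\xi_i-v_i)^2-\sum\tilde w_i(t_i-v_i)^2$. Expand the first sum, using $\langle\xi,v\rangle=0$ and $\langle\eta\xi,v\rangle=|v|^2$. This proves the formula for $\mathcal A$.

By Taylor's formula and (18),
$$\mathcal B=-\sum\frac{\tilde w_i^2\xi_i^4}{2n_i}+2\sum\frac{\tilde w_i^2\xi_i^3t_i}{n_i}+O_*(p/n^2).$$
By Lemma 1, the projections onto $M$ of $(\tilde w_i^2\xi_i^3/n_i)_i$ and $((\tilde w_i^2-1)\xi_i^3/n_i)_i$ have norms $O_*(\sqrt p/n)$ and $O_*(\sqrt p\,n^{-3/2})$. In the second sum we may therefore replace $t$ by $v$, and then $\tilde w_i^2$ by one, at a cost $O_*(p/n^2)$. This proves the formula for $\mathcal B$.

Next consider the fluctuations. For $x=\nu\xi$ or $x=(\xi_i^3/n_i)_i$, we have $\langle x,v\rangle=\sum_j\eta_j\xi_j(Hx)_j$, and Lemma 1 gives $(Hx)_j=O_*(\sqrt{h_j}/n)$. Thus (T1), applied given $\xi$, handles $\mathcal A_1$, $\mathcal B_3$ and $\langle\nu\xi,v\rangle$. Inequality (10) handles the terms that depend on $\xi$ alone. The two remaining terms, $|v|^2$ and $\sum\eta_iv_i^2$, have gradients $(\nabla_\xi,\nabla_\eta)$ equal to
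$$(2\eta v,\ 2\xi v)\qquad\text{and}\qquad(2\eta v',\ v^2+2\xi v').$$
So (10) and (18) give the required bounds for them.

Finally, $E\mathcal A_3=\sum h_i^2(1-h_i)E\eta_i^3$. The left side of (17) equals
$$\mu+\sum_i\Big\{(1-h_i)E\tilde w_i-h_i(1-h_i)E\eta_i^2-\frac{3(1-h_i)^2E\tilde w_i^2}{2n_i}\Big\}.$$
Substitute the exact identity $\mu=\sum\{m(n_i)-E\tilde w_i+3E\tilde w_i^2/(2n_i)\}$. Apart from $\sum m(n_i)$, every remaining term contains a factor $h_i$. Hence (9) and (6) give (17). ∎

### A.4 Approximation of the null distribution

Put $V=\sqrt q\log(S/q)$ and $T=T(V)=(S-q)/\sqrt q$. Let $G$ and $f$ be the distribution function and density of $V$. Then
$$f'=-Tf/2,\qquad T'=1+T/\sqrt q.$$
The moments of $T$ are bounded uniformly in $q$, so $\sup|T^jf|\le\int|(T^jf)'|\le C_j$. It follows that
$$\sup\,(1+|T|)^j|f^{(l)}|\le C_{j,l}\qquad\text{for all }j,l\ge0. \tag{19}$$

**Lemma 3.** *Let $\beta\in\mathbb R$ and let $R$ be a $C^1$ function of $V$. For every $y$,*
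$$\left|P\left\{\frac Sq\Big(1+\frac{\beta T+R}{\sqrt q}\Big)\le e^{y/\sqrt q}\right\}-G(y)-2\beta G''(y)\right|\le C(\beta^2+\|R\|_4+\|R'\|_2).$$

*Proof.* We may assume that $|\beta|$ is small and that the norms are finite. Let $\mathcal I$ be the interval on which $|\beta|(1+|T|)\le1/4$. The event $\{V\in\mathcal I,\ |R|\le1/4\}$ fails with probability at most $C\beta^2+4E|R|$. On this event,
$$\left|\sqrt q\log\Big(1+\frac{\beta T+R}{\sqrt q}\Big)-\beta T\right|\le2|R|+2\beta^2T^2\le Df(V)^{-1/2},$$
where $D=2\sup f^{1/2}(|R|+\beta^2T^2)$. Since
$$\sup fR^2\le\int|(fR^2)'|\le E(|T|R^2/2+2|RR'|),$$
we have $D\le C(\beta^2+\|R\|_4+\|R'\|_2)$.

The map $x\mapsto x+\beta T(x)$ has derivative at least $3/4$ on $\mathcal I$. Splitting according to $2^{-j-1}<f(V)/\sup f\le2^{-j}$ gives
$$P\{V\in\mathcal I,\ |V+\beta T-y|\le Df(V)^{-1/2}\}\le C\sum_{j\ge0}2^{-j}D2^{j/2}\le CD.$$
It remains to evaluate $P(V\in\mathcal I,\ V+\beta T\le y)$.

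If $y=x+\beta T(x)$ with $x\in\mathcal I$, this probability is $G(x)+O(\beta^2)$. Here $|y-x|\le1/4$, and $\log(1+|T|)$ is 1-Lipschitz. Taylor's formula and (19) therefore give
$$G(y)+2\beta G''(y)=G(x)+\beta\{T(x)f(x)+2f'(x)\}+O(\beta^2)=G(x)+O(\beta^2).$$
If $y$ lies beyond the image of an endpoint of $\mathcal I$, then $|T(y)|\ge c/|\beta|$. By Chebyshev's inequality and (19), the probability and $G(y)+2\beta G''(y)$ are then both within $C\beta^2$ of zero on the left, or of one on the right. ∎

**Proposition 2.** *Let $\zeta$ be a function of $U$ with $|E\zeta|\le C\varepsilon$ and $\|\zeta\|_2\le C(n^{-3/2}+\varepsilon)$. Then*
$$\sup_y\left|P\{W\le\kappa e^{(y+\zeta)/\sqrt q}\}-G(y)\right|\le C\varepsilon.$$

*Proof. Step 1: separating the radius.* For a function $\mathcal F$ of $(\xi,U)$ that is homogeneous of degree $2j$ in $\xi$, put
$$\mathcal F^\circ=(q/S)^j\mathcal F=E(\mathcal F\mid\omega,U)/E(S/q)^j.$$
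Since $E(S/q)^j\ge1$, the $O_*$ bounds of Lemma 2 also hold for the circled variables. With $\Gamma=\mathcal A^\circ+\mathcal B^\circ$,
$$\mathcal A+\mathcal B=(S/q)(\Gamma+\mathcal B^\circ T/\sqrt q). \tag{20}$$

Let $\beta_0=E\mathcal B_2^\circ/q=O(1/n)$. Since $E(S/q)^2=1+2/q$, we have $E\mathcal B_2^\circ=E\mathcal B_2-2\beta_0$. Lemma 2 now gives
$$X:=\sqrt q(\Gamma/\kappa-1)=X_1+X_2+X_3+O_*(\varepsilon),\qquad X_j=O_*(n^{-j/2}),$$
where, with a hat denoting centring at the mean,
$$X_1=\frac{\sqrt q}\kappa\mathcal A_1^\circ,\qquad X_2=\frac{\sqrt q}\kappa\big(\widehat{\mathcal A_2^\circ}+\widehat{\mathcal B_2^\circ}-2\beta_0\big),\qquad X_3=\frac{\sqrt q}\kappa\big(\widehat{\mathcal A_3^\circ}+\mathcal B_3^\circ\big).$$

Put $k_i=q^2E\omega_i^4\le3$, so that $\beta_0=-q^{-1}\sum k_iE\tilde w_i^2/(2n_i)$. The only part of $X_2$ that depends on $\eta$ comes from $|v|^2$. Independence and (9) give
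$$EX_1^2=\frac q{\kappa^2}\sum k_iE\eta_i^2=-4\beta_0+O(n^{-2}),$$
$$EX_1X_2=-\frac q{\kappa^2}\sum h_ik_iE\eta_i^3=O(n^{-2}),\qquad EX_1^3=O(n^{-2}).$$
Consequently
$$EX=-2\beta_0/\sqrt q+O(\varepsilon),\qquad EX^2=-4\beta_0+O(\varepsilon),\qquad |EX^3|+EX^4=O(\varepsilon).$$

The event $\Omega_1=\{|X|\le1/2\}$ depends only on $(\omega,U)$ and has probability $1-O(\varepsilon)$. On $\Omega_1$ define $Y=\sqrt q\log(\Gamma/\kappa)$ and $\beta=\mathcal B^\circ/\Gamma$. Off $\Omega_1$ set both to zero. Everywhere,
$$Y=X-\frac{X^2}{2\sqrt q}+\frac{X^3}{3q}+O(X^4),\qquad Y^2=X^2-\frac{X^3}{\sqrt q}+O(X^4),\qquad Y^3=X^3+O(X^4).$$
Also $|Y|\le2|X|$, $Y=X+O(X^2)$, $\beta=O_*(1/n)$ and
$$\beta=\frac{\mathcal B^\circ}\kappa\Big\{1-\frac X{\sqrt q}+O(X^2)\Big\}=\frac{\mathcal B_2^\circ+\mathcal B_3^\circ-\mathcal B_2^\circ X_1/\sqrt q}\kappa+O_*(\varepsilon).$$
The variable $\mathcal B_2^\circ$ depends only on $\omega$, and $E(X_1\mid\omega)=0$. Hence
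$$EY^2=-4\beta_0+O(\varepsilon),\qquad E\beta=\beta_0+O(\varepsilon),$$
while $EY$, $EY^3$, $EY^4$, $E\beta Y$ and $E|\beta|Y^2$ are all $O(\varepsilon)$. By Taylor's formula and (19),
$$E\{G(y-Y)+2\beta G''(y-Y)\}=G(y)+G''(y)\big(\tfrac12EY^2+2E\beta\big)+O(\varepsilon)=G(y)+O(\varepsilon). \tag{21}$$
Replacing $y$ by $y+\zeta$ on the left changes it by
$$G'(y)E\zeta+O\big[E\{|\zeta|(|Y|+|\beta|)+\zeta^2\}\big]=O(\varepsilon). \tag{22}$$

*Step 2: the remainders.* Define
$$\mathcal R_+=\sum\phi_i(e_i)-\mu_1S/q,\qquad \mathcal R_-=\mathcal R_+-16|Hg|^2,$$
$$\mathcal E'=\mathcal E+\Big|\sum(\rho_i-\tilde\rho_i)(e_i)-\mu_0S/q\Big|.$$
Proposition 1 gives
$$\mathcal R_--\mathcal E'\le W-\mathcal A-\mathcal B\le\mathcal R_++\mathcal E'. \tag{23}$$
Lemma 1 applies to $\rho_i-\tilde\rho_i$ with $\delta=n^{-10}$, so $E\mathcal E'\le C(p+\sqrt q)n^{-10}$. Hence
$$P(\mathcal E'>\varepsilon S/\sqrt q)\le P(S<qn^{-4})+P(\mathcal E'>\varepsilon\sqrt q\,n^{-4})\le Cn^{-2}. \tag{24}$$

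The normal equations give $Hg=H\pi'(e)$. By (16) and Lemma 1, $\mathcal R_\pm=O_*(\sqrt q\,\varepsilon)$. For fixed $(\omega,U)$ the vector $e$ is proportional to $\sqrt S$, so (16) also gives
$$|\mathcal R_\pm|/S+|\partial_S\mathcal R_\pm|\le Cn^{-2}\Big(1+\sum e_i^6/S\Big)=O_*(n^{-2}). \tag{25}$$
Here we used $\sum e_i^6/S=(\sum e_i^6)^\circ S^2/q^3=O_*(1)$.

On $\Omega_1$ put
$$R_\pm=(q/\Gamma)(\sqrt q\,\mathcal R_\pm/S\pm\varepsilon),$$
and set $R_\pm=0$ elsewhere. By (25), $\partial_VR_\pm=O_*(n^{-2})$. Moreover $R_\pm=O_*(\varepsilon)$. To see this, use $\mathcal R_\pm=O_*(\sqrt q\,\varepsilon)$ on $\{S\ge q/2\}$. On the complement, use (25) and $P(S<q/2)\le e^{-cq}$.

By (20), (23) and (24), outside an event of probability $O(\varepsilon)$, the ratio $W/\Gamma$ lies between the two variables
$$\frac Sq\Big(1+\frac{\beta T+R_\pm}{\sqrt q}\Big).$$
Apply Lemma 3 to each of them, conditionally on $(\omega,U)$, at the point $y+\zeta-Y$. The expected error is $O(\varepsilon)$. Now (21) and (22) complete the proof. ∎

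### A.5 Proofs of Theorems 1 and 3 and of the upper bounds in Theorem 4

**Lemma 4.** *We have $|E(\hat\kappa-\kappa)|\le Cp/n^2$ and $\|\hat\kappa-\kappa\|_2\le C(\sqrt p\,n^{-3/2}+p/n^2)$.*

*Proof.* Pass from $M$ to $\hat M$ by inserting the weights $\hat w_j$ one at a time. Let $H^{(j)}$ be the projection before step $j$, and put $\bar h_j=H^{(j)}_{jj}$. Both depend only on $U_1,\dots,U_{j-1}$.

If $\mathbf X$ has orthonormal columns and $\mathbf D$ is positive definite, then $(\mathbf X^T\mathbf D\mathbf X)^{-1}\preceq\mathbf X^T\mathbf D^{-1}\mathbf X$. Thus $\bar h_j\le\sum_lH_{jl}^2\max(1,1/\hat w_l)$, and so $\|\bar h_j\|_2\le Ch_j$.

Put $z=\hat w_j-1$. By the Sherman–Morrison formula, step $j$ changes the $i$-th leverage by $yD_i$, where
$$y=\frac z{1+z\bar h_j},\qquad D_i=1_{\{i=j\}}\bar h_j-(H^{(j)}_{ij})^2,\qquad \sum_i|D_i|\le2\bar h_j.$$
We have $|y|\le|z|\max(1,1/\hat w_j)$ and $|y-z|\le z^2\max(1,1/\hat w_j)$. Given the past, the first two moments of $y$ are therefore $O(1/n)$, and its fourth moment is $O(n^{-2})$.

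By (6), the increment of $\kappa$ has conditional mean $O(\bar h_j/n^2)$ and conditional second moment $O(\bar h_j^2/n^3)$. The conditional means sum to a variable of $L^2$ norm $O(p/n^2)$. The centred increments form a martingale of variance $O(\sum h_j^2/n^3)=O(p/n^3)$. ∎

Take $\zeta=\sqrt q\log(\hat\kappa/\kappa)$. Both $\kappa$ and $\hat\kappa$ lie in $[q,Cq]$, so Lemma 4 gives
$$|E\zeta|\le C\varepsilon,\qquad \|\zeta\|_2\le C(\sqrt{p/q}\,n^{-3/2}+\varepsilon).$$
Proposition 2, applied with $0$ and with this $\zeta$, shows that $qW/\kappa$ and $qW/\hat\kappa$ are within Kolmogorov distance $C\varepsilon$ of $\chi_q^2$.

Proposition 2 holds for every subspace of dimension $p$, and in particular for $\hat M$. Writing $G_q$ for the $\chi_q^2$ distribution function, we get, almost surely,
$$\sup_x\left|P(W^*\le x\mid\mathbf Y)-G_q(qx/\hat\kappa)\right|\le C\varepsilon.$$
The Kolmogorov distance is unchanged by the map $\lambda\mapsto-2\log\lambda$, and $G'$ is bounded. Therefore $\Delta\le C(\varepsilon+|\zeta|)$, which gives
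$$\|\Delta\|_2\le C(\sqrt{p/q}\,n^{-3/2}+\varepsilon).$$
Also, $p_{\rm boot}$ is within $C\varepsilon$ of $1-G_q(qW/\hat\kappa)$, whose distribution function is within $C\varepsilon$ of the uniform one. Hence the size error is at most $C\varepsilon$ at every level.

For interaction, $p\le2b$ and $q\ge ab/4$. Thus $p/q\le8/a$ and $\varepsilon\le5\sqrt{b/a}\,n^{-2}$. For simple effects, $p/q\le2/a$ and $p/\sqrt q\le\sqrt{2b/a}$. All the stated upper bounds follow. ∎

### A.6 Proofs of Theorems 2 and 5 and of the lower bound in Theorem 4

All cell sizes now equal $n$, and the restriction $\varepsilon\le1$ is dropped. For real $x$, put $h=e^x/(1+e^x)$ and $k(x)=h(1-h)$. Let $W_x$ be the statistic (8) for two cells, with $M$ spanned by $(\sqrt h,\sqrt{1-h})$.

**Lemma 5.** *Uniformly in $x$ and in $|t|\le1$,*
$$\log Ee^{\mathrm itW_x}=-\tfrac12\log(1-2\mathrm it)+\frac{\mathrm it}{1-2\mathrm it}\,\frac{3/2-k(x)}n+\frac{t\,r(t,x)}{n^2}+O(|t|n^{-5/2}),$$
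*where $r$ and $\partial r/\partial x$ are bounded. Also $EW_x^3\le C$, and $\operatorname{Var}W_x\to2$ uniformly in $x$.*

*Proof.* Put $Z_0=\sqrt{1-h}\,Z_1-\sqrt h\,Z_2$, $z=Z_0^2/n$ and $\delta_i=U_i/n-1$. Then $W_x=Z_0^2\Theta$, where
$$\Theta=\min\Big\{\sum_{i=1}^2z^{-1}\log\Big(1+\frac{zy_i^2}{1+\delta_i}\Big):\ \sqrt{1-h}\,y_1-\sqrt h\,y_2=1\Big\}.$$
For $(z,\delta_1,\delta_2)$ in a fixed small neighbourhood of zero, the minimum is at most two. Every minimizer then lies in a fixed bounded set, on which the criterion is uniformly convex. By the implicit function theorem, $\Theta$ is smooth there, jointly with the unit vector $(\sqrt h,\sqrt{1-h})$. That vector has bounded derivative in $x$.

Give weight one to each $\delta_i$ and weight two to $z$. With $\bar\delta=(1-h)\delta_1+h\delta_2$,
$$\Theta=1-\bar\delta+\bar\delta^2-\{1/2-k(x)\}z+\text{terms of weight at least three}.$$
Expand $e^{\mathrm itW_x}=e^{\mathrm itZ_0^2}\exp\{\mathrm itZ_0^2(\Theta-1)\}$ through weight four. Every term after the first has a factor $t$, and the remainder has expectation $O(|t|n^{-5/2})$. The complement of the neighbourhood contributes $O(|t|e^{-cn})$, because $0\le W_x\le\rho_1(Z_1)+\rho_2(Z_2)$.

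The moment $E\delta_i^j$ is a polynomial in $1/n$ and is $O(n^{-\lceil j/2\rceil})$. In particular, $E\bar\delta=-1/n$ and $E\bar\delta^2=2(1-2k)/n+O(n^{-2})$. After division by $(1-2\mathrm it)^{-1/2}$, the coefficient of $1/n$ in the expectation is
$$\frac{\mathrm it\{1+2(1-2k)\}}{1-2\mathrm it}+\frac{3(1-2k)\{(\mathrm it)^2-\mathrm it/2\}}{(1-2\mathrm it)^2}=\frac{\mathrm it(3/2-k)}{1-2\mathrm it}.$$
The coefficient of $1/n^2$ is $t$ times a smooth function of $t$ and the unit vector. Taking logarithms proves the expansion. The last two claims follow from the bound on $W_x$ above and from the fact that $\Theta\to1$ in probability, uniformly in $x$. ∎

*The variance configuration.* Fix $x_0$ with $k(x_0)=1/12$, and let $h$ be the corresponding value. For interaction, take $\sigma_{i1}=\delta$ for all $i$. For $j\ge2$ take
$$\sigma_{1j}^2=1/h,\qquad \sigma_{2j}^2=1/(1-h),\qquad \sigma_{ij}=1/\delta\quad(i\ge3).$$
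Let $\mathbf e_{ij}$ be the coordinate vectors. Up to normalization, the weighted row indicators converge to $\mathbf e_{i1}$ as $\delta\downarrow0$. The weighted indicators of columns $j\ge2$ converge to $\sqrt h\,\mathbf e_{1j}+\sqrt{1-h}\,\mathbf e_{2j}$. These $p$ limits are orthonormal, so $M$ converges to their span.

The criterion in (8) has compact sublevel sets, so $W$ is continuous in $M$. The limiting distribution functions are continuous, so the null and bootstrap distribution functions converge uniformly. Hence $\Delta$ and $p_{\rm boot}$ converge for each $(Z,U)$. It suffices to prove the theorems for the limiting subspace, and then to take $\delta$ sufficiently small for each layout.

For simple effects, use the second specification in all $b$ columns. Let $b'=b-1$ for interaction and $b'=b$ for simple effects. In both cases $q=(a-1)b'$.

In the limit, $W$ is a sum of $q$ independent terms: $b'$ copies of $W_{x_0}$ and $q-b'$ copies of $\rho_1(Z_1)$. The bootstrap statistic has the same form, with $x_0$ replaced in the $j$-th pair by
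$$\hat x_j=x_0+\log(U_{2j}/U_{1j}).$$
Define
$$D=\frac1n\sum_j\{k(x_0)-k(\hat x_j)\},\qquad D_1=\sum_j\big(|\hat x_j-x_0|n^{-2}+n^{-5/2}\big).$$
By Lemma 5, for $|t|\le1$,
$$E(e^{\mathrm itW^*}\mid\mathbf Y)=Ee^{\mathrm itW}\exp\Big\{\frac{\mathrm itD}{1-2\mathrm it}+O(|t|D_1)\Big\}. \tag{26}$$

The variables $\hat x_j-x_0$ are independent and symmetric, with variance $4/n+O(n^{-2})$ and fourth moment $O(n^{-2})$. The derivatives of $k$ are bounded. Further, $k'(x_0)\ne0$, and $k''=k(1-6k)$ equals $1/24$ at $x_0$. Taylor's formula and (T1) give
$$ED=-\frac{b'}{12n^2}\{1+O(1/n)\},\qquad \|D-ED\|_2\asymp\|D-ED\|_4\asymp\frac{\sqrt{b'}}{n^{3/2}},\qquad ED_1\le\frac{Cb'}{n^{5/2}}. \tag{27}$$

*Proof of (5).* Put $\varsigma=\sqrt{b'}\,n^{-3/2}+b'n^{-2}$. By (27) and the Paley–Zygmund inequality, $P(|D|\ge c\varsigma)\ge c$. Also $ED_1\le C\varsigma/\sqrt n$. For $n\ge n_0$ there is thus an event of probability at least $c$ on which $|D|\ge c\varsigma$ and the error term in (26) is at most $|tD|/10$. We work on this event.

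Let $F,F^*$ be the distribution functions of $(W-EW)/\sqrt q$ and, given the data, of $(W^*-EW)/\sqrt q$. Let $\varphi,\varphi^*$ be their characteristic functions, and put $d=D/\sqrt q$. For $|t|\le1$,
$$|\varphi(t)-1|\le Ct^2,\qquad \varphi^*(t)=\varphi(t)e^{\mathrm itd(1+\vartheta)},\qquad |\vartheta|\le2|t|+1/10.$$
Choose $t_1=c/\max(1,|d|)$ with $c$ small. Then
$$\left|\frac{\varphi^*(t)-\varphi(t)}{\mathrm itd}-1\right|\le\frac12\qquad\text{for }0<|t|\le t_1.$$
Let $\mathcal K$ be the Fejér probability density with characteristic function $(1-|t|/t_1)_+$. Parseval's formula gives
$$\Delta\ge\left|\int(F-F^*)\mathcal K\right|=\frac1{2\pi}\left|\int\frac{\varphi^*(t)-\varphi(t)}{\mathrm it}\Big(1-\frac{|t|}{t_1}\Big)_+dt\right|\ge\frac{|d|t_1}{4\pi}.$$
Hence $E\Delta\ge c\min(1,\varsigma/\sqrt q)$. Finally,
$$\frac\varsigma{\sqrt q}=\frac1{\sqrt{a-1}\,n^{3/2}}+\frac{\sqrt{b'/(a-1)}}{n^2}\ge\frac1{\sqrt a\,n^{3/2}}+\frac{\sqrt{b/a}}{n^2}.$$
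This proves Theorem 2 and completes the proof of Theorem 4. ∎

*Proof of Theorem 5.* Letting $t\to0$ in (26) gives $E(W^*\mid\mathbf Y)-EW=D+O(D_1)$. Here $b'/n\to\infty$, so (27) yields
$$\frac{E(W^*\mid\mathbf Y)-EW}{\sqrt{2q}}=-\left\{\frac{b-1}{288(a-1)n^4}\right\}^{1/2}\{1+o_P(1)\}.$$
Both $W$ and, conditionally, $W^*$ are sums of $q\to\infty$ independent terms. These terms have bounded third moments and variances $2+o(1)$, uniformly in the data. By the Berry–Esseen theorem, both standardized sums are asymptotically standard normal, uniformly in the data in the case of $W^*$.

It follows that $p_{\rm boot}$ converges in distribution to $1-\Phi(Z_0+\sqrt{\tau/288})$, where $Z_0\sim N(0,1)$. This limit is zero when $\tau=\infty$. The stated rejection probability follows. ∎
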